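# IS A SMALLER LLR ERROR BETTER FOR MULTICLASS SEQUENTIAL TESTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The area under a sequential operating curve (NITA) has been proposed for choosing among learned log-likelihood ratios (LLRs). The justification is that, under independent noise and at high thresholds, NITA falls as a scale-invariant estimation error (SINE) rises. For more than two classes, this ordering is known only under extra assumptions that reduce the test to its pairwise comparisons. We study what happens without them, for i.i.d. data and all-rivals tests with one common, high threshold. The ordering can fail completely, even when the scores come from logits and each pairwise error is centered and independent of its own LLR. With three classes, one noise family can contain a checkpoint with SINE near 0 and first-order efficiency near 0, and another with SINE near 1 and efficiency near 1. With $2^{N-1}+1$ classes, every ranking of $N$ noisy checkpoints occurs. When all rivals of each class are equally hard, we characterize the scores that make the matrix SPRT first-order optimal by a convex-hull condition. On equidistant Gaussian classes, these scores are just the positive multiples of the LLR if there are at most three classes or the score comes from logits. With four or more classes, they include non-logit scores with SINE arbitrarily close to 1. Finally, for the matrix SPRT, the ordering holds without the extra assumptions if the whole noise matrix is centered and independent of the whole LLR matrix.

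## 1 INTRODUCTION

A multiclass sequential test usually declares a class once that class has defeated every rival by a prescribed margin. The matrix Sequential Probability Ratio Test (SPRT) applies this rule to accumulated pairwise LLRs (Armitage, 1950; Lorden, 1977; Dragalin et al., 1999). The matrix CUSUM applies it to their reflected versions for quickest changepoint detection (QCD) (Oskiper & Poor, 2002). When the LLRs are learned from data (Miyagawa & Ebihara, 2021), the user has to choose among imperfect checkpoints.

Anonymous (2027) proposes the positive ray of the true LLR, called $\mathrm P_+\mathrm{LLR}$, as the learning target. Distance from this ray is measured by the Scale-Invariant Normalized Error (SINE), and checkpoints are selected by the Normalized Integrated Tradeoff Area (NITA). For a binary LLR perturbed by independent noise, that paper proves that smaller SINE means larger NITA at high thresholds.

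Its multiclass extensions impose the binary noise model on each pair of classes, and then add a further condition. For QCD this is *joint tilted-row accessibility* (Assumption B.25 there). For the SPRT it is a set of assumed pairwise expansions (Assumption B.51). Both are offered as sufficient conditions, which leaves a question:

*How much of the SINE–NITA ordering survives in a multiclass test under the pairwise noise model alone?*

In general, none of it does. With three classes, a nearly exact checkpoint can be nearly useless, while a checkpoint from the same family that is nearly orthogonal to the LLR is nearly optimal (Corollary 3.4). With more classes, any ranking of finitely many positive noise levels can be prescribed (Theorem 3.3). These examples use a finite alphabet and one logit per class. They work because a false declaration can be blocked by *any* rival, and the pairwise model says little about how two wrong classes compare under a third.

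The same observation changes the learning target. When rivals are equally hard, the matrix SPRT is first-order optimal exactly when each row of the rescaled score has the correct minimal drift and contains the true LLRs in its convex hull (Theorem 3.5). On the Gaussian model of Anonymous (2027), this singles out the $\mathrm P_+\mathrm{LLR}$ if and only if there are at most three classes. Hadamard matrices give explicit optimal scores far from the ray (Theorem 4.1). In the positive direction, joint independence of the noise restores the ordering for the matrix SPRT, with no accessibility condition (Theorem 3.6). Appendix D discusses earlier work.

## 2 All-Rivals Sequential Tests with a Learned LLR

**Data stream and pairwise evidence.** Observations $X_1,X_2,\dots$ are i.i.d. from one of $K\ge2$ distinct, mutually absolutely continuous laws $P_k$ with densities $p_k$. Write

$$\lambda_{k\ell}:=\log\frac{p_k}{p_\ell},\qquad I_{k\ell}:=\mathbb E_k[\lambda_{k\ell}],\qquad I_k:=\min_{\ell\ne k}I_{k\ell}.$$

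A *score* is a matrix $g$ of functions of one observation with $g_{\ell k}=-g_{k\ell}$. Its $k$th row is $g_k:=(g_{k\ell})_{\ell\ne k}$. It is *logit-based* if $g_{k\ell}=f_k-f_\ell$ for some functions $f_k$. Throughout, every score, including $\lambda$, has finite exponential moments of all orders under every class and satisfies

$$d_k(g):=\min_{\ell\ne k}\mathbb E_k[g_{k\ell}]>0\qquad\text{for all }k.$$

**Two all-rivals rules.** Let $S_{k\ell}(t):=\sum_{u=1}^tg_{k\ell}(X_u)$ and $W_{k\ell}(t):=S_{k\ell}(t)-\min_{0\le u\le t}S_{k\ell}(u)$. The margin of class $k$ is one of

$$C_k(t)=\min_{\ell\ne k}S_{k\ell}(t)\quad(\textit{accumulated}),\qquad C_k(t)=\min_{\ell\ne k}W_{k\ell}(t)\quad(\textit{reflected}).$$

These give the matrix SPRT and the matrix CUSUM, respectively. For a threshold $h>0$, the rule stops at $\tau_h:=\inf\{t\ge1:\max_kC_k(t)\ge h\}$ and declares a maximizing class $J_h$, with a fixed tie rule. Put

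$$m_b(h):=\mathbb E_b[\tau_h],\qquad q_b(h):=\mathbb P_b(J_h\ne b),\qquad q(h):=\max_bq_b(h).$$

**Operating curves and NITA.** Fix positive weights $\pi_k$ summing to one. The operating points are

$$\begin{aligned}
\text{classification:}\quad &x(h)=\sum_k\pi_km_k, & y(h)&=1-\sum_k\pi_kq_k,\\
\text{QCD:}\quad &x(h)=\sum_k\pi_k\Big(\frac{m_k}{1-q_k}-1\Big), & y(h)&=\min_b\frac{m_b}{q_b}.
\end{aligned}$$

The second pair consists of the mean correct-declaration delay and the worst-regime average run length when the rule restarts after each declaration (Anonymous, 2027, Appendix B.8). Let $y^\star(x):=\sup\{y(h):x(h)\le x\}$. On a box $[x_0,X^*]\times[0,Y^*]$,

$$\mathrm{NITA}:=\frac1{(X^*-x_0)Y^*}\int_{x_0}^{X^*}y^\star(x)\,dx.$$

Compared scores always share one box, with $Y^*$ above all their envelopes on $[x_0,X^*]$. A statement holds *on all high boxes* if it holds on every such box with $x_0$ sufficiently large.

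**First-order efficiency.** Let $\underline\kappa(g)$ and $\overline\kappa(g)$ be the lower and upper limits of $-h^{-1}\log q(h)$ as $h\to\infty$. With $c(g):=\sum_k\pi_k/d_k(g)$, define

$$\underline{\mathrm{Eff}}(g):=\underline\kappa(g)\frac{c(\lambda)}{c(g)},\qquad \overline{\mathrm{Eff}}(g):=\overline\kappa(g)\frac{c(\lambda)}{c(g)}.$$

We write $\mathrm{Eff}$ when they agree. This is the effective slope of the score divided by that of the true LLR. It is unchanged by positive rescaling of $g$.

**Proposition 2.1 (Efficiency orders high-threshold NITA).** *For either margin and either operating curve, the following hold.*

1. *$\overline\kappa(g)\le I_k/d_k(g)$ for every $k$. Hence $\overline{\mathrm{Eff}}(g)\le1$. Moreover, $\mathrm{Eff}(\lambda)=1$.*
2. *If $\underline{\mathrm{Eff}}(g)>\overline{\mathrm{Eff}}(g')$, then $\mathrm{NITA}(g)>\mathrm{NITA}(g')$ on all high boxes. For QCD, the ratio $\mathrm{NITA}(g')/\mathrm{NITA}(g)$ is exponentially small in $x_0$.*

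The proof is in Appendix C.1.

## 3 Theory

### 3.1 Projective error, pairwise noise, and the error exponent

A validation record has a fixed length $T$. Its labels follow a fixed law under which every class appears with positive probability. Given the labels, its observations are independent with the corresponding class laws. We regard accumulated scores as elements of $L^2$, with squares summed over all $t\le T$ and all ordered pairs of classes. SINE is the distance from the accumulated score to the positive ray of the accumulated LLR $\boldsymbol\Lambda$, divided by the norm of the accumulated score.

**Assumption 3.1 (Pairwise independent noise).** The scores are $g^\sigma=\lambda+\sigma\varepsilon$ for $\sigma\ge0$. Here $\varepsilon$ is antisymmetric and has finite exponential moments of all orders.

1. Under both $P_k$ and $P_\ell$, the entry $\varepsilon_{k\ell}$ is centered, nondegenerate, and independent of $\lambda_{k\ell}$.
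2. The accumulated noise $\boldsymbol\eta$ satisfies $\langle\boldsymbol\eta,\boldsymbol\Lambda\rangle=0$.

Under this assumption $\mathbb E_b[g^\sigma_{kb}]<0<\mathbb E_k[g^\sigma_{kb}]$. Therefore $\mathbb E_b[e^{\kappa g^\sigma_{kb}}]=1$ has a unique positive root $\kappa_{b\to k}$. Assumption 3.1 thus implies both multiclass noise assumptions of Anonymous (2027), numbered B.23 and B.49 there. It also gives $d_k(g^\sigma)=I_k$, so efficiency equals the error exponent. Finally,

$$\mathrm{SINE}(\sigma)^2=\frac{\sigma^2\|\boldsymbol\eta\|^2}{\|\boldsymbol\Lambda\|^2+\sigma^2\|\boldsymbol\eta\|^2}\tag{1}$$

is strictly increasing in $\sigma$.

Under accessibility, Anonymous (2027) shows that the error exponent is the smallest pairwise root $\kappa_{b\to k}$. In general the whole row matters. Define

$$\kappa^*_{b\to k}(g):=\max\big\{\|w\|_1:\ w\in\mathbb R_+^{K-1},\ \mathbb E_b[e^{w\cdot g_k}]\le1\big\},\qquad \kappa^*(g):=\min_{b\ne k}\kappa^*_{b\to k}(g).\tag{2}$$

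**Lemma 3.2 (Row exponent).** *The maximum in (2) is attained and positive, and the moment constraint is active at every maximizer. For the accumulated margin, $\underline\kappa=\overline\kappa=\kappa^*$. For the reflected margin, $\overline\kappa\le\kappa^*$.*

For the accumulated margin, this is a dual form of known hitting and wrong-exit exponents (Collamore, 1996; Song & Fellouris, 2025, Theorem 3.1). Appendix C.1 gives a short direct proof.

### 3.2 Main theorem: every ranking occurs

**Theorem 3.3 (Arbitrary ranking within one logit-based noise family).** *Let $N\ge2$, and let $\sigma_1,\dots,\sigma_N$ be distinct positive numbers listed in any order. Let $\delta\in(0,1)$ and $K=2^{N-1}+1$, and fix the validation horizon and label law. There are $K$ laws on a finite set, and a logit-based family satisfying Assumption 3.1, such that the following hold for both margins.*

1. ***SINE takes prescribed values.*** *For every $i$, $\big|\mathrm{SINE}(\sigma_i)-\sigma_i/\sqrt{1+\sigma_i^2}\big|<\delta$.*
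2. ***Efficiency follows the listed order.*** *We have $\underline{\mathrm{Eff}}(\sigma_1)>1-\delta$, and $\overline{\mathrm{Eff}}(\sigma_{i+1})<\delta\,\underline{\mathrm{Eff}}(\sigma_i)$ for $i<N$.*
3. ***NITA follows the listed order.*** *For both operating curves, $\mathrm{NITA}(\sigma_1)>\dots>\mathrm{NITA}(\sigma_N)$ on all high boxes.*

**Proof sketch.** Consider $N=2$, with classes $0,1,2$. The noise gives the logit of class 0 a rare but enormous downward spike. Under $P_0$, the true class then offers almost no protection against a false declaration. The remaining protection is that classes 1 and 2 must defeat each other.

On the observations typical of $P_0$, we let the noise cancel $\lambda_{12}$ exactly at $\sigma=\sigma_1$. The two wrong classes are then tied, and the error exponent is almost optimal. At $\sigma_2$ they are not tied, and a cheap fluctuation lets one of them win. A rare compensating symbol keeps $\varepsilon_{12}$ exactly independent of $\lambda_{12}$ under $P_1$ and $P_2$. For general $N$, we combine $N-1$ such devices and make their cancellations progressively less exact. Appendices B and C.2 give the full proof.

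**Corollary 3.4 (Complete reversal with three classes).** *For every $\delta\in(0,1)$, there is a three-class logit-based family satisfying Assumption 3.1, with noise levels $0<\sigma<\sigma'$, such that for both margins*

$$\mathrm{SINE}(\sigma)<\delta,\quad \overline{\mathrm{Eff}}(\sigma)<\delta,\qquad\qquad \mathrm{SINE}(\sigma')>1-\delta,\quad \underline{\mathrm{Eff}}(\sigma')>1-\delta.$$

*Proof.* Apply Theorem 3.3 with $N=2$, $\sigma_1=2/\delta$, $\sigma_2=\delta/2$, and tolerance $\delta/2$. □

Both SINE and efficiency lie in $[0,1]$, so the reversal is as large as possible. The number of classes is also the least possible. For $K=2$, accessibility holds automatically, and the ordering follows from Theorem B.27 of Anonymous (2027).

### 3.3 The learning target: a convex hull in place of a ray

Which scores attain efficiency exactly one? Our main example is the *Gaussian model* of Anonymous (2027). In it, $P_k$ is normal with identity covariance and mean $\mu e_k$, where $\mu>0$ and the dimension is at least $K$. Put $s_k:=\mu X^{(k)}$ and $a:=\mu^2$. Then $\lambda_{k\ell}=s_k-s_\ell$ and every $I_{k\ell}$ equals $a$.

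**Theorem 3.5 (First-order optimal scores).** *Use the accumulated margin, and identify functions that agree almost surely.*

1. ***Characterization.*** *Suppose that $I_{k\ell}=I_k$ for all $\ell\ne k$. Then $\mathrm{Eff}(g)=1$ if and only if, for some $\alpha>0$ and every $k$,*

$$d_k(g)=\alpha I_k,\qquad \operatorname{conv}\{\alpha\lambda_{k\ell}:\ell\ne k\}\subseteq\operatorname{conv}\{g_{k\ell}:\ell\ne k\}.\tag{3}$$

2. ***Rigidity.*** *In the Gaussian model, suppose that $K\le3$ or that $g$ is logit-based. Then $\mathrm{Eff}(g)=1$ only if $g$ is a positive multiple of $\lambda$.*
3. ***Failure of rigidity.*** *In the Gaussian model with any $K\ge4$, there are scores with $\mathrm{Eff}(g)=1$ and SINE arbitrarily close to one.*

The proof is in Appendix C.4. By Lemma 3.2, the necessity of (3) and part 2 also hold for the reflected margin.

### 3.4 Beyond accessibility: jointly independent noise

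The counterexamples use noise that depends on the LLRs of other pairs, or on its own LLR under a third class. For the matrix SPRT with centered noise, such dependence is the only obstruction.

**Theorem 3.6 (Ordering without accessibility).** *Let Assumption 3.1 hold. Suppose that, under every class, the whole matrix $\varepsilon$ is centered and independent of the whole matrix $\lambda$. For the accumulated margin, $\mathrm{Eff}(\sigma)$ is strictly decreasing on $[0,\infty)$. Hence, of any two scores in the family, the one with smaller SINE has larger NITA on all high boxes.*

The proof is in Appendix C.5. The theorem covers natural families that accessibility excludes. For example, in the Gaussian model with $K\ge3$, give each unordered pair its own independent standard normal noise. Accessibility would require $g_{k\ell}$ to have mean at least that of $g_{kb}$ under the tilted law $e^{\kappa_{b\to k}g_{kb}}P_b$. For $\ell\ne b$, these means are $2a^2/(2a+\sigma^2)$ and $a$. Thus accessibility fails at every $\sigma>0$.

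## 4 Explicit Examples on Gaussian Data

**Can the reversal occur with Gaussian data and Gaussian noise?** It can, for scores that are not logit-based. With four classes, consider the row

$$g_{12}=s_1-s_2+s_3-s_4,\qquad g_{13}=s_1-s_2-s_3+s_4,\qquad g_{14}=s_1+s_2-s_3-s_4.$$

Each entry is its LLR plus independent noise of the same variance. Yet $\lambda_{12}=(g_{12}+g_{13})/2$, and the other two LLRs are midpoints as well. If all three accumulated noisy scores reach the threshold, so do all three accumulated LLRs.

To generalize, let $\Omega$ be a $K\times K$ skew-symmetric matrix with off-diagonal entries $\pm1$ and $\Omega\Omega^\top=(K-1)\mathrm{Id}$. Equivalently, $H=\mathrm{Id}+\Omega$ is a skew-Hadamard matrix. Such matrices exist for every power of two: start from $H=(1)$ and repeatedly replace $H$ by $\left(\begin{smallmatrix}H&H\\-H^\top&H^\top\end{smallmatrix}\right)$. Define

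$$A_{k\ell j}:=\Omega_{k\ell}\Omega_{\ell j}\Omega_{jk},\qquad \varepsilon_{k\ell}:=\sum_jA_{k\ell j}s_j.\tag{4}$$

**Theorem 4.1 (Efficiency falls and then returns to one).** *In the Gaussian model, let $K\ge4$ be the order of a skew-Hadamard matrix. The family defined by (4) satisfies Assumption 3.1, and the following hold.*

1. *$\mathrm{SINE}(\sigma)^2=\dfrac{(K-2)\sigma^2}{2+(K-2)\sigma^2}$, and every pairwise root equals $1-\mathrm{SINE}(\sigma)^2$.*
2. *For both margins, $\overline{\mathrm{Eff}}(\sigma)<1$ for $0<\sigma<1$, and $\overline{\mathrm{Eff}}(K^{-1/4})\le4K^{-1/4}$.*
3. *For both margins, $\mathrm{Eff}(1)=1$. For the accumulated margin, $\mathrm{Eff}(\sigma)=1$ for every $\sigma\ge1$.*

The proof is in Appendix C.3. By Proposition 2.1, NITA prefers $\sigma=1$ to each $\sigma\in(0,1)$ on all high boxes.

**How far can the pairwise root be from the true efficiency?** Table 1 shows that their ratio is unbounded. This happens as $K\to\infty$ for both margins, and already at $K=4$ for the accumulated margin.

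Table 1: The Hadamard family. All entries follow from Theorem 4.1 and Proposition 2.1.

| Noise level | $\mathrm{SINE}^2$ | Pairwise root | Efficiency, accumulated | Efficiency, reflected |
|---|---|---|---|---|
| $0$ | $0$ | $1$ | $1$ | $1$ |
| $K^{-1/4}$ | $<1-2/K$ | $>2/K$ | $\le4K^{-1/4}$ | $\le4K^{-1/4}$ |
| $1$ | $1-2/K$ | $2/K$ | $1$ | $1$ |
| $\to\infty$ | $\to1$ | $\to0$ | $1$ | not determined here |

## 5 Conclusion

With three or more classes, pairwise independent noise does not make NITA a surrogate for SINE, and the failure can be as large as the two scales allow. For the matrix SPRT, jointly independent centered noise restores the ordering. When rivals are equally hard, its first-order optimal scores are described by a convex-hull condition, which can admit scores far from the $\mathrm P_+\mathrm{LLR}$.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

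## REPRODUCIBILITY STATEMENT

No result relies on numerical experiments. Appendices A–C contain the constructions and proofs.

# APPENDIX

## A MATHEMATICAL FOUNDATIONS

The lemmas in this appendix hold for both margins. They use the bounds $\min_\ell S_{k\ell}(t)\le C_k(t)\le\min_\ell W_{k\ell}(t)$. We also use the data-processing inequality in the following form. For i.i.d. observations and an event $E$ determined by the first $n$ of them,

$$n\,\mathrm{KL}(Q\|P_b)\ge Q(E)\log\frac1{\mathbb P_b(E)}-\log2.\tag{5}$$

**Lemma A.1 (A row with positive drifts wins).** *Let $g$ be integrable under a law $Q$, and suppose that $v:=\min_{\ell\ne k}\mathbb E_Q[g_{k\ell}]>0$. For i.i.d. observations from $Q$, almost surely $\tau_h/h\to1/v$ and $J_h=k$ for all large $h$. Moreover, $\overline\kappa(g)\le\mathrm{KL}(Q\|P_b)/v$ for every $b\ne k$.*

*Proof.* By the strong law, $S_{k\ell}(t)/t$ and $W_{k\ell}(t)/t$ both converge to $\mathbb E_Q[g_{k\ell}]$. Hence $C_k(t)/t\to v$. For $j\ne k$, antisymmetry gives $\mathbb E_Q[g_{jk}]<0$, so $C_j(t)\le W_{jk}(t)=o(t)$. This proves the first claim.

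For $\delta>0$, put $n=\lceil(1+\delta)h/v\rceil$ and $E=\{\tau_h\le n,\ J_h=k\}$. Then $Q(E)\to1$ and $q(h)\ge\mathbb P_b(E)$. Apply (5), divide by $h$, and let $h\to\infty$ and then $\delta\downarrow0$. □

**Lemma A.2 (Decision time).** *Suppose that $\theta,\rho>0$ satisfy*

$$\log\mathbb E_b[e^{\theta g_{kb}}]\le-\rho\qquad\text{for all }k\ne b.\tag{6}$$

*Then $\mathbb P_b(\tau_h>n)\le Ke^{\theta h-\rho n}$. Such $\theta,\rho$ always exist. Moreover, $m_b(h)=h/d_b(g)+o(h)$ and $q_b(h)\to0$.*

*Proof.* If $\tau_h>n$, then $S_{kb}(n)>-h$ for some $k\ne b$. Markov's inequality gives the tail bound. Since $\mathbb E_b[g_{kb}]<0$, condition (6) holds for small $\theta$ and some $\rho>0$. The tail bound makes $(\tau_h/h)_{h\ge1}$ uniformly integrable. Now apply Lemma A.1 with $Q=P_b$. □

**Lemma A.3 (One blocking rival suffices).** *Assume (6), and let $w\ge\theta$ and $\Psi\ge0$. Suppose that each $k\ne b$ has a rival $\ell\ne k$ with $\log\mathbb E_b[e^{wg_{k\ell}}]\le\Psi$. Then*

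$$\liminf_{h\to\infty}-h^{-1}\log q_b(h)\ge w(1-2\Psi/\rho).$$

*Proof.* Put $n=\lceil2wh/\rho\rceil$. Lemma A.2 gives $\mathbb P_b(\tau_h>n)\le Ke^{-wh}$. If $k$ is declared by time $n$, then the sum of $g_{k\ell}$ over some subinterval of $\{1,\dots,n\}$ is at least $h$. There are at most $n^2$ subintervals, and each has probability at most $e^{-wh+n\Psi}$. Hence $q_b(h)\le Ke^{-wh}+Kn^2e^{-wh+n\Psi}$. □

## B Supplementary Theoretical Materials

This appendix constructs the family in Theorem 3.3. It has one large parameter $L$. Implied constants may depend on the data of the theorem, but not on $L$.

### B.1 The model and the noise

The classes are $0$ and the vectors $j\in\{1,2\}^{N-1}$. Write $\bar j_i:=3-j_i$. Set

$$R:=4^{N-1}+K,\qquad D:=e^L+K-1+R,\qquad M:=L^{2N-1},\qquad r:=r_0L^2/M^2,$$

where the constant $r_0>0$ is chosen in Appendix B.3. An observation is $X=(F,Z,U,\omega,B)$, generated as follows.

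1. **Flag.** $F$ is a class or the extra symbol $*$. Under $P_k$, it equals $k$ with probability $e^L/D$, each other class with probability $1/D$, and $*$ with probability $R/D$.
2. **Informative signs.** $Z=(Z_{i,1},Z_{i,2})_{i<N}$ consists of independent signs, independent of $F$. Under $P_0$ all are fair. Under $P_j$, each $Z_{i,j_i}$ equals $z\in\{\pm1\}$ with probability $e^z/(2\cosh1)$, and each $Z_{i,\bar j_i}$ is fair.
3. **Auxiliary signs.** Given $(F,Z)$, the signs $U=(U_{i,1},U_{i,2})_{i<N}$ and $\omega$ are drawn from a kernel $\nu_F(\cdot\mid Z)$ that does not depend on the class.
4. **Spike.** Under every class, $B\sim\mathrm{Bernoulli}(r)$ is independent of everything else.

Let $\nu$ be the uniform law of $(U,\omega)$. The kernels are:

- Under $\nu_0$, we have $U_{i,1}=Z_{i,2}$ and $U_{i,2}=Z_{i,1}$, and $\omega$ is fair.
- Under $\nu_j$ for $j\ne0$, the vector $U$ is uniform and $\omega=Z_{1,\bar j_1}$.
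- The compensating kernel is $\nu_*:=R^{-1}\big((K+R)\nu-\sum_{f\ne*}\nu_f\big)$.

The last kernel has total mass one. It is nonnegative because $\nu_0\le4^{N-1}\nu$ and $\nu_j\le2\nu$.

The $K$ laws are distinct and have the same finite support. Their LLRs are $\lambda_{k\ell}=s_k-s_\ell$, where in this construction

$$s_0:=L\mathbf 1\{F=0\},\qquad s_j:=L\mathbf 1\{F=j\}+\sum_{i<N}(Z_{i,j_i}-\log\cosh1).$$

Put $\beta_1:=1/\sigma_1$ and $\beta_i:=(1+L^{i-N})/\sigma_i$ for $2\le i<N$. The noise is $\varepsilon_{k\ell}:=\xi_k-\xi_\ell$, with

$$\xi_0:=\gamma\omega-M(B-r),\qquad \xi_j:=\sum_{i<N}\beta_iU_{i,j_i}.$$

The number $\gamma$ is chosen in Appendix B.3. Every $g^\sigma$ is logit-based, with logits $s_k+\sigma\xi_k$.

### B.2 Exact pairwise independence

Fix $k\ne\ell$. The *reference law* of $\varepsilon_{k\ell}$ is its law when $(U,\omega)\sim\nu$ and $B$ is independent. It is centered and nondegenerate. Write

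$$\lambda_{k\ell}=L(\mathbf 1\{F=k\}-\mathbf 1\{F=\ell\})+\zeta(Z).$$

Draw $Z$ from its law under $P_\ell$, and draw $(U,\omega)$ from any one of $\nu,\nu_k,\nu_\ell$. We claim that $\varepsilon_{k\ell}$ has the reference law and is independent of $\zeta(Z)$.

If neither class is $0$, then $\varepsilon_{k\ell}$ depends only on $U$. Under all three kernels, $U$ is uniform given $Z$, so the claim holds.

Suppose that $\{k,\ell\}=\{0,j\}$. Then $\zeta$ depends only on $(Z_{i,j_i})_i$, and $\varepsilon_{k\ell}$ depends only on $((U_{i,j_i})_i,\omega,B)$. Under both $P_0$ and $P_j$, the complementary signs $(Z_{i,\bar j_i})_i$ are fair and independent of $(Z_{i,j_i})_i$. Under each of the three kernels, the entries of $((U_{i,j_i})_i,\omega)$ are fresh fair signs or distinct complementary signs. This proves the claim.

Now work under $P_\ell$. Conditioning on $F$ does not change the law of $Z$. Given $F=k$, $F=\ell$, or $F\notin\{k,\ell\}$, the kernel is respectively

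$$\nu_k,\qquad\nu_\ell,\qquad\frac{(K+R)\nu-\nu_k-\nu_\ell}{K+R-2}.$$

The joint law of $(\zeta(Z),\varepsilon_{k\ell})$ is affine in the kernel. By the claim, it is the same product law in all three cases. Hence, under $P_\ell$, the entry $\varepsilon_{k\ell}$ has the reference law and is independent of $\lambda_{k\ell}$. Exchanging $k$ and $\ell$ gives the same conclusion under $P_k$. This proves Assumption 3.1(1).

Since $\varepsilon_{k\ell}=\varepsilon_{kb}-\varepsilon_{\ell b}$, every entry is also centered under every class $b$.

### B.3 Exact orthogonality and the value of SINE

Given the validation labels, the noise is centered and different times are independent. Cross-time terms therefore vanish, and

$$\langle\boldsymbol\eta,\boldsymbol\Lambda\rangle=\sum_ba_b\sum_{k\ne\ell}\mathbb E_b[\varepsilon_{k\ell}\lambda_{k\ell}]=2K\sum_ba_b\sum_k\mathbb E_b[\xi_k(s_k-\bar s)].\tag{7}$$

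Here $\bar s:=K^{-1}\sum_ks_k$, and $a_b:=\sum_{t\le T}\sum_{u\le t}\Pr(\text{label }u\text{ is }b)>0$.

The spike is centered and independent, so it contributes nothing to (7). The event $F\ne b$ has $P_b$-probability $O(e^{-L})$ and contributes $O(Le^{-L})$ to each remaining coefficient.

Under $P_b$ given $F=b$, all auxiliary signs are centered. The terms proportional to $L$ therefore vanish, and the terms with $k\ne0$ total $O(1)$. Under the same conditioning, the mean of $\omega(s_0-\bar s)$ is $0$ if $b=0$. It is $-2^{N-2}/K$ if $b\ne0$, because the sign $\omega=Z_{1,\bar b_1}$ occurs in exactly $2^{N-2}$ logits.

Thus (7) is affine in $\gamma$, with bounded intercept and with slope tending to $-2^{N-1}\sum_{b\ne0}a_b<0$. For large $L$, let $\gamma=O(1)$ be its zero. This proves Assumption 3.1(2).

The bounded variables $s_k/L$ converge in probability to the indicators of the true label. Hence $\|\boldsymbol\Lambda\|^2/L^2$ converges to a positive constant $c_\Lambda$ that does not depend on $r_0$. Also,

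$$\|\boldsymbol\eta\|^2=T(T+1)(K-1)M^2r(1-r)+O(1).$$

Choose $r_0:=c_\Lambda/[T(T+1)(K-1)]$. Then $\|\boldsymbol\eta\|/\|\boldsymbol\Lambda\|\to1$. By (1), part 1 of Theorem 3.3 holds for all large $L$.

## C PROOFS

### C.1 Proofs of Proposition 2.1 and Lemma 3.2

*Proof of Proposition 2.1.* Apply Lemma A.1 with $Q=P_k$ and with $b$ attaining $I_k$. This gives $\overline\kappa\le I_k/d_k(g)$. Multiplying by $\pi_k/I_k$ and summing gives $\overline{\mathrm{Eff}}\le1$. For $g=\lambda$, Lemma A.3 applies with $\theta=1/2$, $w=1$, $\ell=b$, and $\Psi=0$. Hence $\mathrm{Eff}(\lambda)=1$.

For part 2, put $G:=-\log(1-y)$ for classification and $G:=\log y$ for QCD. In the two cases,

$$q\min_k\pi_k\le1-y\le q,\qquad\qquad 1/q\le y\le(\max_bm_b)/q.$$

By Lemma A.2, $G(h)=-\log q(h)+o(h)$ and $x(h)=c(g)h+o(h)$.

Next, $G$ is bounded above on every interval $(0,h_0]$. Indeed, $m_k(h)\le m_k(h_0)$ there. Fix $k\ne b$ and put $n=\lceil4m_k(h_0)\rceil$. Either $q_k(h)\ge1/4$, or $\mathbb P_k(\tau_h\le n,\ J_h=k)\ge1/2$. In the latter case, (5) bounds $q_b(h)$ below by a positive constant independent of $h$.

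Let $G^\star(x):=\sup\{G(h):x(h)\le x\}$, and fix $0<\delta<c(g)$. For large $x$, the threshold $x/(c(g)+\delta)$ is feasible, and every feasible threshold is at most $x/(c(g)-\delta)$. Letting $\delta\downarrow0$ gives

$$\frac{\underline{\mathrm{Eff}}(g)}{c(\lambda)}\le\liminf_{x\to\infty}\frac{G^\star(x)}x\le\limsup_{x\to\infty}\frac{G^\star(x)}x\le\frac{\overline{\mathrm{Eff}}(g)}{c(\lambda)}.$$

Under the hypothesis of part 2, $G^\star_g(x)-G^\star_{g'}(x)$ therefore exceeds a positive multiple of $x$ for all large $x$. Converting back to $y^\star$ and integrating proves both assertions. □

*Proof of Lemma 3.2.* Fix $b\ne k$ and put $\psi(w):=\log\mathbb E_b[e^{w\cdot g_k}]$. This function is smooth and convex. Jensen's inequality gives, for $w\ge0$,

$$\psi(w)=\log\mathbb E_k[e^{w\cdot g_k-\lambda_{kb}}]\ \ge\ \mathbb E_k[w\cdot g_k]-I_{kb}\ \ge\ d_k(g)\|w\|_1-I_{kb}.\tag{8}$$

The feasible set in (2) is thus compact. Small positive multiples of $e_b$ have $\psi<0$. Hence the maximum is positive and Slater's condition holds.

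At a maximizer $w$, the Karush–Kuhn–Tucker conditions give a multiplier $\vartheta\ge0$ with $\vartheta\psi(w)=0$ and $\vartheta\,\partial_\ell\psi(w)\ge1$ for all $\ell$, with equality whenever $w_\ell>0$. So $\vartheta>0$ and $\psi(w)=0$. The tilted law $Q:=e^{w\cdot g_k}P_b$ satisfies

$$\min_\ell\mathbb E_Q[g_{k\ell}]=1/\vartheta,\qquad \mathrm{KL}(Q\|P_b)=w\cdot\nabla\psi(w)=\|w\|_1/\vartheta.$$

Lemma A.1 gives $\overline\kappa\le\kappa^*_{b\to k}$ for both margins.

For the accumulated margin, declaring $k$ requires $\sum_\ell w_\ell S_{k\ell}(t)\ge h\|w\|_1$ at some time $t$. The exponential of the left side is a mean-one $P_b$-martingale. Ville's inequality gives $\mathbb P_b(J_h=k)\le e^{-h\kappa^*_{b\to k}}$, so $\underline\kappa\ge\kappa^*$. □

### C.2 Proof of the main theorem (Theorem 3.3)

Appendix B establishes Assumption 3.1 and part 1. Part 3 follows from part 2 and Proposition 2.1. It remains to bound the error exponents. Each limit $h\to\infty$ is taken with $L$ fixed.

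Let $\sigma\in\{\sigma_1,\dots,\sigma_N\}$. Since $\gamma$, $\beta_i$, and $Mr$ are bounded, we have, uniformly over observations,

$$g^\sigma_{k\ell}=L(\mathbf 1\{F=k\}-\mathbf 1\{F=\ell\})+\sigma MB(\mathbf 1\{\ell=0\}-\mathbf 1\{k=0\})+O(1).\tag{9}$$

On the event $F=0$, the definition of $\nu_0$ gives, for nonzero classes $j,j'$,

$$g^\sigma_{jj'}=\sum_{i:\,j_i\ne j'_i}(1-\sigma\beta_i)(Z_{i,j_i}-Z_{i,j'_i}).\tag{10}$$

Put $\Delta(\sigma):=\min_{i<N}|1-\sigma\beta_i|$. The noise levels are distinct, so

$$\Delta(\sigma_1)=0,\qquad \Delta(\sigma_i)=\Theta(L^{i-N})\quad(2\le i\le N).\tag{11}$$

*Step 1: errors are rare under every class $b\ne0$.* Fix $w\in(0,1)$. For $k\ne b$, the spike term of $g^\sigma_{kb}$ in (9) is nonpositive. Splitting according to $F=b$, $F=k$, or neither gives

$$\mathbb E_b[e^{wg^\sigma_{kb}}]=O\big(e^{-wL}+e^{-(1-w)L}+e^{-L}\big).$$

This is less than one for large $L$. Lemma A.3, with $\theta=w$, $\ell=b$, and $\Psi=0$, shows that the lower exponent of $q_b$ is at least $w$.

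*Step 2: lower bounds on the exponent under class 0.* Take $\theta=1/M$. For $j\ne0$, the variable $V:=g^\sigma_{j0}-\sigma MB$ is independent of $B$. By (9), $|V|=O(L)$ and $\mathbb E_0[V]=-L+O(1)$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log\mathbb E_0[e^{\theta g^\sigma_{j0}}]\le re^\sigma+\frac{-L+O(1)}M+O\Big(\frac{L^2}{M^2}\Big)\le-\frac L{2M}$$

for large $L$. Thus (6) holds with $\rho:=L^{2-2N}/2$.

As the blocking rival of $j$, take the class $j'$ obtained by flipping one coordinate that attains $\Delta=\Delta(\sigma)$. By (10), the conditional moment generating function of $g^\sigma_{jj'}$ given $F=0$ is $\cosh^2(w\Delta)\le e^{w^2\Delta^2}$. The event $F\ne0$ has probability $O(e^{-L})$, and $g^\sigma_{jj'}\le L+O(1)$ there. Hence, for a constant $C$ and all $0<w<1$,

$$\log\mathbb E_0[e^{wg^\sigma_{jj'}}]\le\Psi:=w^2\Delta^2+Ce^{-(1-w)L}.$$

For $\sigma=\sigma_1$, we have $\Delta=0$, so $\Psi/\rho\to0$ for each fixed $w<1$. Lemma A.3 and Step 1 give

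$$\underline{\mathrm{Eff}}(\sigma_1)\to1\qquad(L\to\infty).\tag{12}$$

For $\sigma=\sigma_i$ with $i\ge2$, take $w=\sqrt\rho/(3\Delta)$, which is $\Theta(L^{1-i})$ by (11). For large $L$, we have $\theta\le w\le1/2$ and $\Psi/\rho\le1/4$. The lower exponent of $q_0$ is then at least $w/2$. Together with Step 1, this gives a constant $c_1>0$ such that

$$\underline{\mathrm{Eff}}(\sigma_i)\ge c_1L^{1-i}\qquad(2\le i\le N).\tag{13}$$

*Step 3: a cheap false declaration when $\sigma\ne\sigma_1$.* Put $t:=L^{1-N}\sqrt{\log L}$ and $r':=2L/(\sigma M)$. For large $L$, we have $t<1$ and $r<r'<1$. Define a law $Q$ as follows:

- $F=0$ almost surely.
- The signs in $Z$ are independent. Each $Z_{i,1}$ has mean $t\operatorname{sign}(1-\sigma\beta_i)$, and each $Z_{i,2}$ is fair.
- $(U,\omega)$ is drawn from $\nu_0$, and $B\sim\mathrm{Bernoulli}(r')$ is independent.

Let $k=(1,\dots,1)$. By (10), $\mathbb E_Q[g^\sigma_{kj}]\ge t\Delta$ for every $j\notin\{0,k\}$. By (9), $\mathbb E_Q[g^\sigma_{k0}]=L+O(1)\ge t\Delta$.

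A sign with mean $\pm t$ has divergence at most $t^2$ from a fair sign. Since $r'>r$, the divergence between the two spike laws is at most $r'\log(r'/r)$, which is $O(L^{2-2N}\log L)$. The chain rule gives

$$\mathrm{KL}(Q\|P_0)\le\log(De^{-L})+(N-1)t^2+r'\log(r'/r)=O(t^2).$$

Lemma A.1 and (11) now yield

$$\overline{\mathrm{Eff}}(\sigma_i)=O(t/\Delta)=O\big(L^{1-i}\sqrt{\log L}\big)\qquad(2\le i\le N).\tag{14}$$

By (12)–(14), each ratio $\overline{\mathrm{Eff}}(\sigma_{i+1})/\underline{\mathrm{Eff}}(\sigma_i)$ is $O(\sqrt{\log L}/L)$. Taking $L$ large proves part 2. □

### C.3 Proof for the Hadamard family (Theorem 4.1)

*Step 1: algebra.* The tensor $A$ changes sign when two indices are exchanged. Also, $\sum_jA_{k\ell j}=\Omega_{k\ell}(\Omega^2)_{\ell k}=0$, so its sum over any one index vanishes. Let $A_k:=(A_{k\ell j})_{\ell,j\ne k}$. This matrix is skew-symmetric, has off-diagonal entries $\pm1$, and satisfies $A_k\mathbf 1=0$. Moreover,

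$$(A_kA_k^\top)_{\ell\ell'}=\Omega_{k\ell}\Omega_{k\ell'}\big((K-1)\mathbf 1\{\ell=\ell'\}-\Omega_{\ell k}\Omega_{\ell'k}\big).$$

Therefore

$$A_kA_k^\top=A_k^\top A_k=(K-1)\mathrm{Id}-\mathbf 1\mathbf 1^\top.\tag{15}$$

*Step 2: the noise model and SINE.* Under $P_b$, the $s_j$ are independent $\mathcal N(a\mathbf 1\{j=b\},a)$ variables. The entry $\varepsilon_{k\ell}$ involves neither $s_k$ nor $s_\ell$. Under $P_k$ and $P_\ell$, it is therefore $\mathcal N(0,(K-2)a)$ and independent of $\lambda_{k\ell}$. The pairwise root is $2/(2+(K-2)\sigma^2)$.

For every real vector $s$, the vanishing sums of $A$ give $\sum_{k\ne\ell}\varepsilon_{k\ell}(s_k-s_\ell)=0$. By (15),

$$\sum_{k\ne\ell}\varepsilon_{k\ell}^2=\sum_k\ \sum_{\substack{i<j\\ i,j\ne k}}(s_i-s_j)^2=\frac{K-2}2\sum_{k\ne\ell}(s_k-s_\ell)^2.$$

Apply both identities to the partial sums of $s$ over time. They give orthogonality and, by (1), the SINE formula. This proves Assumption 3.1 and part 1.

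*Step 3: the row exponent.* For a probability vector $u$ indexed by $\ell\ne k$, put $z:=(\mathrm{Id}+\sigma A_k)u$. Then $u\cdot g^\sigma_k=s_k-\sum_{j\ne k}z_js_j$. Under $P_b$ with $b\ne k$, this variable is $\mathcal N(-az_b,\ a(1+\|z\|_2^2))$. Hence

$$\kappa^*_{b\to k}=\max_u\frac{2z_b}{1+\|z\|_2^2}=1-\min_u\frac{\|z-e_b\|_2^2}{1+\|z\|_2^2}.\tag{16}$$

This equals one exactly when $(\mathrm{Id}+\sigma A_k)^{-1}e_b$ is a probability vector. By (15),

$$(\mathrm{Id}+\sigma A_k)^{-1}=\frac{\mathrm{Id}-\sigma A_k+\sigma^2\mathbf 1\mathbf 1^\top}{1+(K-1)\sigma^2}.$$

Each column sums to one. Its off-diagonal entries are positive multiples of $\sigma^2\pm\sigma$, and both signs occur. Thus $\kappa^*=1$ exactly when $\sigma=0$ or $\sigma\ge1$.

For $0<\sigma<1$, we have $z_b\le u_b+\sigma$ and $\|z\|_2^2=(1+(K-1)\sigma^2)\|u\|_2^2-\sigma^2$. By (16) and the arithmetic–geometric mean inequality,

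$$\kappa^*\le2\sigma+\max_{u_b\ge0}\frac{2u_b}{1-\sigma^2+(1+(K-1)\sigma^2)u_b^2}\le2\sigma+\frac1{\sqrt{(1-\sigma^2)(1+(K-1)\sigma^2)}}.$$

At $\sigma=K^{-1/4}$, the two factors under the root are at least $1/2$ and $\sqrt K$. So $\kappa^*\le(2+\sqrt2)K^{-1/4}$. Lemma 3.2 now gives part 2, and part 3 for the accumulated margin.

*Step 4: the reflected margin at $\sigma=1$.* By (15), the covariance matrix of the row $g^1_k$ is

$$a\big(\mathbf 1\mathbf 1^\top+(\mathrm{Id}-A_k)(\mathrm{Id}-A_k)^\top\big)=aK\,\mathrm{Id}.$$

Its entries are therefore independent. Under $P_b$ with $b\ne k$, exactly $K/2$ of them have mean $-a$. These are the entry $\ell=b$ and the $(K-2)/2$ entries with $A_{k\ell b}=-1$.

Each such entry satisfies $\mathbb E_b[e^{2g^1_{k\ell}/K}]=1$. By time reversal, $W_{k\ell}(t)$ has the law of $\max_{0\le u\le t}S_{k\ell}(u)$. Ville's inequality gives $\mathbb P_b(W_{k\ell}(t)\ge h)\le e^{-2h/K}$. By independence, $\mathbb P_b(C_k(t)\ge h)\le e^{-h}$ for every $t$.

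Take $\theta,\rho$ from Lemma A.2 and $n=\lceil(1+\theta)h/\rho\rceil$. Then $q_b(h)\le K(n+1)e^{-h}$. Hence $\underline\kappa\ge1$, and Proposition 2.1 gives $\mathrm{Eff}(1)=1$. □

### C.4 Proof of the characterization (Theorem 3.5)

*Part 1.* Suppose that $\mathrm{Eff}(g)=1$. Then $\sum_k\pi_k\kappa^*/I_k=\sum_k\pi_k/d_k(g)$. By Proposition 2.1, each term on the left is at most the corresponding term on the right. Hence $d_k(g)=I_k/\kappa^*$ for every $k$.

Put $\alpha=1/\kappa^*$ and replace $g$ by $g/\alpha$, so that $\kappa^*=1$ and $d_k(g)=I_k$. For $b\ne k$, a maximizer $w$ in (2) has $\|w\|_1\ge1$ and $\psi(w)=0$. Since $I_{kb}=I_k$, both inequalities in (8) are equalities. It follows that $\|w\|_1=1$. Equality in Jensen's inequality also shows that $w\cdot g_k-\lambda_{kb}$ is almost surely constant, and the constant is $\psi(w)=0$. This proves (3).

Conversely, assume (3) and rescale so that $\alpha=1$. For each $b\ne k$, some probability vector $w$ has $w\cdot g_k=\lambda_{kb}$. It is feasible in (2), so $\kappa^*\ge1$. Since $c(g)=c(\lambda)$, the efficiency is one.

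*Part 2.* Again take $\alpha=1$. The $K-1$ functions $\lambda_{k\ell}$, $\ell\ne k$, are affinely independent. By (3), they lie in the affine hull of the $K-1$ functions $g_{k\ell}$. The two affine hulls therefore coincide.

Thus $g_{k\ell}$ is a linear combination of the $s_j$ whose coefficients sum to zero, with coefficient $1$ on $s_k$. Applying this to $g_{\ell k}=-g_{k\ell}$ shows that the coefficient on $s_\ell$ is $-1$. Hence

$$g_{k\ell}=\lambda_{k\ell}+\sum_{j\ne k,\ell}t_{k\ell j}s_j,\qquad\sum_{j\ne k,\ell}t_{k\ell j}=0.$$

If $K\le3$, the sum has at most one term, which must vanish. If $g$ is logit-based, then $g_{k\ell}+g_{\ell j}+g_{jk}=0$. The coefficient of $s_j$ in this identity is $t_{k\ell j}-1+1$, so again $t_{k\ell j}=0$.

*Part 3.* Use the four-class noise (4) on pairs within $\{1,2,3,4\}$, and zero noise on all other pairs. Then $d_k(g^\sigma)=a$ for every $k$. For $\sigma\ge1$ and distinct $k,b\le4$, Step 3 of Appendix C.3 expresses $\lambda_{kb}$ as a convex combination of row $k$. For every other pair, $\lambda_{kb}=g^\sigma_{kb}$. So (3) holds.

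The noise is nonzero, and it is orthogonal to $\boldsymbol\Lambda$ by Step 2 of Appendix C.3. Formula (1) therefore applies, and $\mathrm{SINE}(\sigma)\to1$ as $\sigma\to\infty$. □

### C.5 Proof for jointly independent noise (Theorem 3.6)

Let $0\le\sigma<\sigma'$. Choose $b\ne k$ with $\kappa^*_{b\to k}(g^\sigma)=\mathrm{Eff}(\sigma)\le1$. Independence gives

$$\psi_\sigma(w):=\log\mathbb E_b[e^{w\cdot g^\sigma_k}]=\varphi(w)+\chi(\sigma w),$$

where $\varphi$ and $\chi$ are the cumulant generating functions of $\lambda_k$ and $\varepsilon_k$ under $P_b$. Since the noise is centered, $\chi(\sigma w)$ is nondecreasing in $\sigma\ge0$. It is strictly increasing unless $w\cdot\varepsilon_k=0$ almost surely.

Let $w$ be a maximizer in (2) at level $\sigma'$. It is feasible at level $\sigma$, so $0<\|w\|_1\le1$. We claim that $w\cdot\varepsilon_k$ is not almost surely zero.

Suppose otherwise. Then $w\ne e_b$, because $\varepsilon_{kb}$ is nondegenerate. Also $\varphi(w)=\psi_{\sigma'}(w)=0=\varphi(e_b)$. If $w\cdot\lambda_k-\lambda_{kb}$ were constant, the constant would be zero, and

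$$p_b=p_k^{\,1-\|w\|_1}\prod_{\ell\ne k}p_\ell^{\,w_\ell}.$$

A weighted geometric mean of distinct densities integrates to one only if a single weight equals one. This would force $w=e_b$. Hence $w\cdot\lambda_k-\lambda_{kb}$ is not constant.

Put $w_t:=(1-t)w+te_b$. The function $t\mapsto\varphi(w_t)$ is then strictly convex and vanishes at $0$ and $1$, so its derivative at $0$ is negative. Meanwhile, $\chi(\sigma'w_t)=\chi(\sigma'te_b)=O(t^2)$. For small $t>0$, we obtain $\psi_{\sigma'}(w_t)<0$ and $\|w_t\|_1\ge\|w\|_1$. A slightly larger multiple of $w_t$ is still feasible, which contradicts maximality. This proves the claim.

It follows that $\psi_\sigma(w)<\psi_{\sigma'}(w)=0$. A slightly larger multiple of $w$ is thus feasible at level $\sigma$, and

$$\mathrm{Eff}(\sigma)=\kappa^*_{b\to k}(g^\sigma)>\|w\|_1\ge\mathrm{Eff}(\sigma').$$

The NITA statement follows from (1) and Proposition 2.1. □

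## D Supplementary Discussion

### D.1 Scope of the results

The results concern i.i.d. observations, scores of a single observation, one common threshold, and first-order behavior as that threshold grows. Two scores with efficiency one may differ at lower order, and NITA may still separate them.

The examples do not contradict the conditional theorems or the experiments of Anonymous (2027). They show that the additional multiclass assumptions there cannot simply be deleted. We do not claim that trained networks produce these noise patterns. In each reversal, NITA correctly prefers the better test, and it is SINE that misleads.

Two questions remain open here. We have not proved Theorem 3.6 for the reflected margin. We also do not know how many classes are necessary for Theorem 3.3 when $N\ge3$.

### D.2 Novelty and relation to earlier work

The closest work is Anonymous (2027), which supplies SINE, NITA, the noise model, and the restart protocol. Its Theorem B.27 identifies the error exponent with the smallest pairwise root under accessibility, and gives only a lower bound without it. The lemmas in Appendix A adapt the arguments in that proof.

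Several other ingredients have precedents. Exponents for mismatched binary tests are studied by Boroumand & Guillén i Fàbregas (2021) for the SPRT and by Cooper & Meyn (2024) for CUSUM. The multidimensional exponent in Lemma 3.2 belongs to the theory of Collamore (1996) and Song & Fellouris (2025), and we do not claim it as new. Chen et al. (2008) show that injected noise can improve a binary sequential detector. Our families instead start at the exact LLR, and their nonmonotonicity needs a third class. Redundant binary comparisons are the idea behind error-correcting output codes (Dietterich & Bakiri, 1995). The triple product in (4) is the standard oriented two-graph of a tournament (Cameron, 1977), and the Hadamard doubling is classical.

To our knowledge, the new contributions are the arbitrary-ranking construction with exact pairwise independence, the characterization of optimal scores with its threshold at four classes, the exactly efficient Hadamard family, and the strict ordering without accessibility.
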